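# ADDITIVE MODELS CONTROL ALL INTERACTIONS IN THE GENERALIZED HOEFFDING DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## Application to $\mathbb L_2$-boosting and sensitivity analysis

*Abstract:* When inputs are dependent, a good fit of a model determines its Hoeffding components only if some substitute for Parseval's identity holds. We characterize when such an inequality holds for a law and its conditional laws, at any fixed interaction order $d$, with constants free of the number of inputs. For an arbitrary law, the upper inequality at order one implies the upper inequality at every order. Under a single-site minorization, the same is true of the two-sided inequality. With no assumption, the two-sided inequality at order $d$ follows from the stability of the decomposition when the inputs are merged into $d+2$ groups. The dependence need not be weak. As a consequence, $\mathbb L_2$-boosting on an estimated hierarchical dictionary recovers all components and all generalized sensitivity indices with exponentially many inputs.

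*Key words and phrases:* Dependent variables, generalized ANOVA decomposition, $\mathbb L_2$-boosting, Riesz inequalities, sensitivity analysis, spectral independence.

## 1. Introduction

A function of $p$ independent inputs is the orthogonal sum of its main effects and interactions (Hoeffding (1948)). Parseval's identity then turns any bound on a prediction error into a bound on the errors of all the components. For dependent inputs, Stone (1994), Hooker (2007) and Chastaing, Gamboa and Prieur (2012) replace this expansion by the hierarchically orthogonal functional decomposition (HOFD), for which the identity is lost.

Champion, Chastaing, Gadat and Prieur (2013) estimate a sparse HOFD by $\mathbb L_2$-boosting when $p$ is exponentially large. Their aim is to recover the components and the sensitivity indices. Their consistency theorem concerns the fitted sum, however, and large errors on the components may cancel in that sum. What is missing is an inequality

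$$
c\sum_{|u|\le d}\|f_u\|^2\le\Big\|\sum_{|u|\le d}f_u\Big\|^2\le C\sum_{|u|\le d}\|f_u\|^2 \tag{1.1}
$$

with constants independent of $p$. Their nondegeneracy hypothesis involves only Gram matrices of main effects, although their model contains interactions. This suggests the question studied here: can a condition on additive functions imply (1.1) at every order?

The lower constants of Stone (1994) and Chastaing, Gamboa and Prieur (2012) decay geometrically with the number of components. Il Idrissi et al. (2023) require a $2^p\times2^p$ matrix of angles to be positive definite. Ferrere, Bousquet, Gamboa and Loubes (2026) construct Riesz bases when the joint density is bounded above and below. Ferrere, Gamboa and Loubes (2026) obtain (1.1) for $d=1$ when these bounds are uniform in $p$, which excludes even independent copies of one correlated pair. For $d=1$, Bradley (1992) gives a criterion through maximal correlations between two groups, and Guo and Zhang (2022) settle Gaussian copulas.

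For finite alphabets, the upper inequality at order one for all conditional laws is the *spectral independence* of Anari, Liu and Oveis Gharan (2020). At higher orders, Gur, Lifshitz and Liu (2021) prove approximate orthogonality when the conditional correlations are sufficiently small in terms of $p$. Chandrasekaran et al. (2026) obtain low-degree approximations from conditional Poincaré inequalities.

We answer the question positively, provided that the additive condition is imposed on the conditional laws. Spectral independence alone gives the upper inequality at every order. If each input keeps some randomness given all the others, the two-sided inequality at order one is equivalent to the two-sided inequality at any fixed order. We also give criteria valid for arbitrary laws. No smallness of the dependence, convexity or Poincaré inequality is required.

Section 2 defines the stability constants, and Section 3 states the two main theorems. Section 4 treats classical input laws, the boosting estimator and the role of the assumptions. Section 5 concludes. The proofs are in the Appendix.

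## 2. Stability of the generalized Hoeffding decomposition

### 2.1 Notation

The inputs $\mathbf X=(X_1,\dots,X_p)$ take values in standard Borel spaces, and no density is assumed. Let $H=L^2(P_{\mathbf X})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $u\subseteq[1:p]$, let $H_u$ be the subspace of functions of $\mathbf X_u$, and let $E_u$ be the conditional expectation given $\mathbf X_u$. We write $-u$ for the complement of $u$, and $i$ for $\{i\}$.

### 2.2 The generalized Hoeffding decomposition

For disjoint $u$ and $w$, set

$$
H^0_{u|w}=\{h\in H_{w\cup u}:\ h\perp H_{(w\cup u)\setminus i}\ \text{ for all } i\in u\}.
$$

In particular $H^0_{\emptyset|w}=H_w$. By induction on $|u|$, the sum $\sum_{v\subseteq u}H^0_{v|w}$ is dense in $H_{w\cup u}$. Hence $H_u^0:=H^0_{u|\emptyset}$ is the usual HOFD space, and $H^0_{u|w}$ is its counterpart given $\mathbf X_w$.

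A *$d$-family given $w$* is a collection of functions $f_u\in H^0_{u|w}$, indexed by the sets $u\subseteq -w$ with $|u|\le d$. Its sum is denoted by $f$.

### 2.3 Stability constants

**Definition 1.** Let $\lambda_d\le1\le\Lambda_d$ be the best constants such that, for every $w$ and every $d$-family given $w$,

$$
\lambda_d\sum_u\|f_u\|^2\le\|f\|^2\le\Lambda_d\sum_u\|f_u\|^2. \tag{2.1}
$$

The *stability constant* of order $d$ is $\kappa_d=\Lambda_d/\lambda_d\in[1,\infty]$.

If $\lambda_d>0$, the dense sums above are closed and direct:

$$
H_{w\cup u}=\bigoplus_{v\subseteq u}H^0_{v|w}\qquad(|u|\le d). \tag{2.2}
$$

Every *function of order $d$*, meaning an element of $\sum_{|u|\le d}H_u$, then has a unique HOFD of order $d$.

We shall prove more than (2.1). Let $T_v$ be the orthogonal projection onto $(\sum_{i\in v}H_{-i})^\perp$, with $T_\emptyset=I$. Thus $\|T_if\|^2=\mathbb E\,V(f\mid\mathbf X_{-i})$ is the unnormalized total Sobol index of $X_i$. For independent inputs, $\|T_vf\|^2=\sum_{u\supseteq v}\|f_u\|^2$ is the superset importance of Liu and Owen (2006).

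Let $\lambda_d^*$ be the best constant such that, for every $d$-family given any $w$ and every $v\subseteq-w$,

$$
\lambda_d^*\sum_{u\supseteq v}\|f_u\|^2\le\|T_vf\|^2\le\Lambda_d\sum_{u\supseteq v}\|f_u\|^2. \tag{2.3}
$$

The upper inequality is automatic, since $T_vf_u=0$ unless $u\supseteq v$. With $\kappa_d^*=\Lambda_d/\lambda_d^*$, we have $\kappa_1\le\kappa_d\le\kappa_d^*$.

## 3. From additive models to all orders

### 3.1 Assumptions

The upper inequality needs no assumption. For the lower one we use any one of the following three.

**Minorization Assumption $(\mathbf H_\delta)$.** There are $\delta>0$ and probability measures $\nu_i$ such that, almost surely,

$$P(X_i\in\cdot\mid\mathbf X_{-i})\ge\delta\nu_i\quad\text{for every } i.$$

The usual existence condition (C.2) of Chastaing, Gamboa and Prieur (2012) asks that $P_{\mathbf X}\ge M\,P_{\mathbf X_u}\otimes P_{\mathbf X_{-u}}$ for every $u$. Its restriction to singletons already implies $(\mathbf H_\delta)$. The measure $\nu_i$ may be a Dirac mass, so the support need not be a product set.

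**Grouping Assumption $(\mathbf H_{g,K})$.** Fix a partition of $[1:p]$ into groups. An *eraser* of a group $z$ is a bounded operator $A_z$ on $H$ such that

$$A_z=I\ \text{ on } H_{-z},\qquad A_zH_U\subseteq H_{U\setminus z}\ \text{ for every union } U \text{ of groups}.$$

Erasers are a noncommuting version of the projections of Kuo et al. (2010). The assumption is that, in every partition into at most $d+2$ groups, each group has an eraser of norm at most $K$.

This assumption follows from the stability of a decomposition in few variables. Regard each group as a single variable, and consider the complete HOFD of these variables, without conditioning. Let $\Gamma_m$ be the largest ratio of its best constants $C/c$ in (1.1), over partitions into at most $m$ groups. If $\Gamma_m<\infty$, deleting the components that involve $z$ is an eraser of norm at most $\Gamma_m^{1/2}$. So $(\mathbf H_{g,K})$ holds with $K=\Gamma_{d+2}^{1/2}$.

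**Additive Assumption $(\mathbf H_{a,\alpha})$.** Call $G$ *additive in $z$* if $G=\sum_{j\in z}G_j$ with $G_j\in H_{(-z)\cup j}$. We ask that:

- $(\mathbf H_a^1)$ $\|T_vg\|^2\ge\alpha\|g\|^2$ whenever $g\in H^0_{v|w}$ and $|v|\le d$;
- $(\mathbf H_a^2)$ $\|T_vG\|^2\ge\alpha\sum_{j\in z}\|T_{v\cup j}G\|^2$ whenever $G$ is additive in $z$, $v\cap z=\emptyset$ and $|v|<d$.

Let $\alpha_d\in[0,1]$ be the largest admissible $\alpha$.

### 3.2 Main results

For disjoint $u$ and $w$, Hoeffding's classical formula defines the operator

$$
\Delta_u^w=\sum_{t\subseteq u}(-1)^{|u\setminus t|}E_{w\cup t}.
$$

**Theorem 1.** *For each $d\ge1$ there is a constant $C_d$, depending only on $d$, such that for every $p$, every law of $\mathbf X$, every $w$ and every $g\in H$,*

$$
\sum_{u\subseteq-w,\ |u|\le d}\|\Delta_u^wg\|^2\le C_d\,\Lambda_1^d\,\|g\|^2 .
$$

*Consequently, $\Lambda_1\le\Lambda_d\le C_d\Lambda_1^d$.*

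The exponent $d$ is optimal (Paragraph 4.3). The function $g$ may contain interactions of any order.

**Theorem 2.** *For each $d\ge1$ there are constants $C$ and $r$, depending only on $d$, with the following properties.*

*(i) Under $(\mathbf H_\delta)$,*

$$\kappa_1\le\kappa_d\le\kappa_d^*\le C(\kappa_1/\delta)^r .$$

*(ii) Under $(\mathbf H_{g,K})$, $\kappa_d^*\le CK^r$. In particular, $\kappa_d^*\le C\,\Gamma_{d+2}^{\,r}$ for every law.*

*(iii) For every law, $\Lambda_1/\alpha_d\le\kappa_d^*\le C(\Lambda_1/\alpha_d)^r$.*

Each part gives a necessary and sufficient condition for a class of laws of unbounded dimension. By (i), under a uniform minorization, all the $\kappa_d$ are bounded on the class if and only if $\kappa_1$ is. By (ii), every $\kappa_d$ is bounded over all groupings of the inputs if and only if every $\Gamma_m$ is bounded. Part (iii) characterizes (2.3) with no side condition. The case $v=\{i\}$ of (2.3) compares each total Sobol index, which depends on the whole joint law, with norms that involve at most $d$ inputs each.

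*Sketch of proof.* For Theorem 1 we reveal the inputs in random order, as in the localization scheme of Chen and Eldan (2022). The idea of following moment tensors along such a process goes back to Eldan (2013). Up to a bounded error, the squared mass of order $d$ is the growth rate of the mass of order $d-1$. An operator identity shows that a nearly maximal mass of order $d$ needs a fixed time to decay. If it were very large, the mass of order $d-1$ would exceed the bound given by induction.

For Theorem 2 we leave free a random fraction $\epsilon$ of the inputs. By Theorem 1, the model is additive in these inputs up to a squared error of order $\epsilon^2$. Its additive part carries a fraction $\epsilon$ of the total indices, and so dominates when $\epsilon$ is small.

## 4. Applications

### 4.1 Input distributions

**Corollary 1.** *With $C$ and $r$ depending only on $d$:*

*(a) If $\mathbf X$ has continuous marginals and a Gaussian copula whose correlation matrix has condition number $q<\infty$, then $q\le\kappa_d\le\kappa_d^*\le Cq^r$.*

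*(b) Under (C.2), $\kappa_d^*\le CM^{-r}$.*

*(c) Let $\mathbf X$ be a Markov field on a graph of maximal degree $D$. Suppose that the law of each $X_i$ given $\mathbf X_{-i}$ has a density in $[\delta,1/\delta]$ with respect to a probability measure $\nu_i$. Then $\Lambda_1\le\kappa_d\le\kappa_d^*\le C((D+1)\Lambda_1/\delta)^r$.*

*(d) If $\mathbf X$ is a Markov chain whose initial and transition densities with respect to probability measures $\nu_i$ lie in $[\delta,1/\delta]$, then $\kappa_d^*\le C\delta^{-r}$.*

In (a), the choice $d=p$ gives the existence and uniqueness of the complete HOFD, although (C.2) fails for correlated Gaussian inputs. In (c), dimension-free stability is equivalent to spectral independence. The latter holds, for example, for antiferromagnetic Ising models in the interior of the tree uniqueness region (Chen, Liu and Vigoda (2020)).

### 4.2 $\mathbb L_2$-boosting and sensitivity indices

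Suppose $\kappa_d<\infty$. For functions $f,g$ of order $d$ and $h\in H$, (2.1) gives

$$
\sum_u\|g_u-f_u\|^2\le\kappa_d\|g-f\|^2,\qquad
\sum_u|\langle g_u-f_u,h\rangle|\le\sqrt{\kappa_d}\,\|g-f\|\,\|h\|. \tag{4.1}
$$

For the second bound, apply (2.1) to $\sum_u\pm(g_u-f_u)$. Thus every prediction rate for an estimator of order $d$ is also a rate for all its components.

We now treat an estimated dictionary. We observe $n$ independent copies of $(\mathbf X,Y)$, with $\mathbb E(Y\mid\mathbf X)=f(\mathbf X)$. The empirical inner product is $\langle\cdot,\cdot\rangle_n$. The law and its dimension may depend on $n$.

**Sparsity Assumption $(\mathbf H_s)$.**

- $f=\sum_{l\le N}\beta_l\phi_l$, where $\phi_l\in H^0_{u(l)}$, $1\le|u(l)|\le d$, and $\|\beta\|_1\le B$ for a fixed $B>0$.
- $\mathbb EY^4$ and $1/V(Y)$ are bounded.
- Functions $\hat\phi_l$, built independently of the sample, satisfy $|\hat\phi_l|\le1$ and $\max_l\|\hat\phi_l-\phi_l\|=\mathcal O_P(\eta_n)$, where $\sqrt{\log(2N)/n}\le\eta_n\to0$.

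Fix $\gamma\in(0,1]$. The algorithm starts from $G_0=0$ and sets

$$
G_k=G_{k-1}+\gamma c_k\hat\phi_{l_k},\qquad c_k=\langle Y-G_{k-1},\hat\phi_{l_k}\rangle_n,
$$

where $l_k$ maximizes $|c_k|$. Stop at $k_n=\lceil\eta_n^{-5/6}\rceil$, and let $\hat f_u$ collect the terms with $u(l)=u$. By hierarchical orthogonality, the generalized sensitivity index is $S_u=\langle f_u,f\rangle/V(Y)$. We estimate it by $\hat S_u=\langle\hat f_u,Y\rangle_n/\|Y\|_n^2$.

**Theorem 3.** *Under $(\mathbf H_s)$,*

$$
\Big(\sum_u\|\hat f_u-f_u\|^2\Big)^{1/2}+\sum_u|\hat S_u-S_u|=\mathcal O_P\big(\sqrt{\kappa_d}\;\eta_n^{1/12}\big).
$$

*In particular, both errors tend to zero in probability if $(\mathbf H_\delta)$ holds and $\kappa_1/\delta$ is bounded.*

**Remark 1.** The proofs of Theorem 1 and of Theorem 2 (ii)–(iii) apply to any increasing family $(H_u)$ of closed subspaces of a Hilbert space. They therefore cover the truncated tensor spaces $H_u^L$ of Champion et al. (2013), which are preserved by integrating out variables. Under (C.2), Corollary 1 (b) and Theorem 3 thus also hold for their spaces $H_u^{L,0}$, uniformly in $L$.

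### 4.3 Role of the assumptions

**The exponent in Theorem 1.** Take $d$ independent uniform signs and repeat each one $b$ times. Then $\Lambda_1=b$. The product of the signs belongs to $H_u^0$ for each of the $b^d$ sets $u$ containing one copy of each sign. Hence $\Lambda_d\ge b^d$.

**Conditioning cannot be dropped.** Let $p=2m$ with $m$ even. Let the $X_{2k-1}$ be independent uniform signs, and put $X_{2k}=X_{2k-1}\xi_k$. Here $\xi\in\{-1,1\}^m$ is independent of these signs and has the same law as $-\xi$. The inputs are pairwise independent, so (1.1) holds for $d=1$ with $c=C=1$. Each $\xi_k$ is a unit vector of $H^0_{\{2k-1,2k\}}$. Let $Q=\sum_k\xi_k$.

- If $\xi$ follows the equal mixture of the two i.i.d. laws with means $\pm1/2$, then $\|Q\|^2\ge m^2/4$.
- If $P(\xi)\propto e^{-|Q|}$, then $\|Q\|^2\le\sum_{j\in\mathbb Z}j^2e^{-|j|}$, since the central binomial coefficient is the largest.

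In both cases a single flip changes the probability by a factor at most $e^2$, so $(\mathbf H_{1/5})$ holds. Yet one side of (1.1) fails for $d=2$ by a factor of order $p$.

**Minorization cannot be dropped from Theorem 2 (i).** Let $X_k=\theta+U_k \pmod 3$ for $k=1,2,3$. Here $\theta$ is uniform on $\mathbb Z/3\mathbb Z$, the $U_k$ are uniform on $\{0,1\}$, and all are independent. The integer $U_i-U_j$ is a centered function of $(X_i,X_j)$ that is independent of each of them, so it lies in $H^0_{\{i,j\}}$. The three cyclic differences sum to zero, hence $\lambda_2=0$.

On the other hand, the support contains all permutations of the triples $(y,x,x)$. Varying $y$ shows that a $1$-family with zero sum vanishes, whatever $w$. As $H$ is finite-dimensional, $\kappa_1<\infty$.

## 5. Conclusions and Perspectives

Under a single-site minorization, the stability of interaction models in high dimension is decided by additive models under conditioning. For arbitrary laws, it follows from the stability of decompositions with a bounded number of groups.

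The results concern a fixed order $d$. Our constants grow very fast with $d$, and we make no claim about the individual HOFD components of functions of unbounded order. The exponent $1/12$ in Theorem 3 has not been optimized. The best dependence on $d$ in Theorem 1 remains to be found.

## 6. Appendix

### 6.1 Notation and reminder

The operator $\Delta_s^w$ is self-adjoint, has range in $H_{w\cup s}$, and vanishes on $H_w$ if $s\ne\emptyset$. For disjoint $w,s,t$, Möbius inversion gives

$$
\Delta_s^{w\cup t}=\sum_{t'\subseteq t}\Delta^w_{s\cup t'},\qquad
\Delta^w_{s\cup t}=\sum_{t'\subseteq t}(-1)^{|t\setminus t'|}\Delta_s^{w\cup t'}. \tag{6.1}
$$

We omit $w$ when it is fixed. Put $b=\Lambda_1\ge1$. Since $\Delta_i$ is the orthogonal projection onto $H^0_{i|w}$,

$$\sum_{i\notin w}\|\Delta_ig\|^2=\Big\langle g,\sum_{i\notin w}\Delta_ig\Big\rangle\le\|g\|\Big(b\sum_{i\notin w}\|\Delta_ig\|^2\Big)^{1/2}.$$

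Therefore

$$
\sum_{i\notin w}\|\Delta_ig\|^2\le b\|g\|^2. \tag{6.2}
$$

### 6.2 Proof of Theorem 1

The first lemma shows that $\Delta_s$ is idempotent up to products of lower order.

**Lemma 1.** *For $t\subsetneq s$,*

$$
\Delta_s\Delta_t=-\sum_{t'\subsetneq t}\Delta_{(s\setminus t)\cup t'}\Delta_t. \tag{6.3}
$$

*Moreover, $\Delta_s-\Delta_s^2$ is a linear combination of products $\Delta_\sigma\Delta_\tau$ with $\sigma,\tau\subsetneq s$ and $\sigma\cup\tau=s$. The coefficients depend only on $|s|$, $|\sigma|$ and $|\tau|$.*

*Proof.* The operator $\Delta^{w\cup t}_{s\setminus t}$ vanishes on $H_{w\cup t}$, which contains the range of $\Delta_t$. Expanding it by (6.1) gives (6.3).

Next, $E_{w\cup s}=\sum_{t\subseteq s}\Delta_t$ is idempotent for every $s$. By Möbius inversion, $\Delta_s=\sum_{\sigma\cup\tau=s}\Delta_\sigma\Delta_\tau$. The terms in which exactly one of $\sigma,\tau$ equals $s$ are rewritten by (6.3) or its adjoint. $\square$

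An *$r$-frame* is a list $(w,I_1,\dots,I_r)$ of disjoint subsets of $[1:p]$. We give each $I_k$ the counting measure divided by $b$, and write sums for these measures as integrals. For $\mathbf i\in I_1\times\dots\times I_r$ and $\pi\subseteq[1:r]$, put $\mathbf i_\pi=(i_k)_{k\in\pi}$. A tuple used as a subscript of $\Delta$ stands for the set of its entries.

A *$\pi$-vector* is a family $x=(x(\mathbf i_\pi))$ of elements of $H$, with norm

$$|x|^2=\int\|x(\mathbf i_\pi)\|^2\,d\mathbf i_\pi .$$

For $\pi=\emptyset$ it is a single element of $H$. Define

$$
a_r=\sup\int\|\Delta_{\mathbf i}g\|^2d\mathbf i,\qquad
h_r=\sup\Big|\int\langle\Delta_{\mathbf i}x(\mathbf i_\pi),y(\mathbf i_\rho)\rangle\,d\mathbf i\Big| .
$$

The suprema run over all $r$-frames, all $\pi,\rho\subseteq[1:r]$, and all $g,x,y$ of norm at most one. They are finite because $p$ is finite.

Clearly $a_0,h_0\le1$. By (6.2), $\int\|\Delta_ix\|^2di\le|x|^2$, whether or not $x$ depends on $i$. Since $\Delta_i=\Delta_i^2$, it follows that $a_1,h_1\le1$.

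**Lemma 2.** *On an $r$-frame, let $\sigma\cup\tau=[1:r]$. For every $\pi$-vector $x$ and $\rho$-vector $y$,*

$$
\Big|\int\langle\Delta_{\mathbf i_\sigma}x(\mathbf i_\pi),\Delta_{\mathbf i_\tau}y(\mathbf i_\rho)\rangle\,d\mathbf i\Big|\le h_{|\sigma|}h_{|\tau|}\,|x|\,|y|.
$$

*Proof.* Let $\chi=(\sigma\cup\pi)\cap(\tau\cup\rho)$. Each index outside $\chi$ occurs in exactly one argument of the inner product. Integrating it there turns the integral into $\int\langle x',y'\rangle\,d\mathbf i_\chi$ for two $\chi$-vectors $x'$ and $y'$.

Since $\pi\setminus\sigma\subseteq\tau$, we have $\chi\setminus\sigma=\pi\setminus\sigma$. Fix the indices in this set. On the subframe indexed by $\sigma$, the family $x$ becomes a $(\pi\cap\sigma)$-vector and $x'$ becomes a $(\chi\cap\sigma)$-vector. By duality, the norm of the latter is at most $h_{|\sigma|}$ times that of the former.

Squaring and integrating over the fixed indices gives $|x'|\le h_{|\sigma|}|x|$. Likewise $|y'|\le h_{|\tau|}|y|$. The Cauchy–Schwarz inequality concludes. $\square$

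**Lemma 3.** *For every $d$, the quantities $a_d$ and $h_d$ are bounded by a constant depending only on $d$.*

*Proof.* Let $d\ge2$, and assume the result for smaller orders. Constants $C,C_1,C_2$ depend only on $d$.

*Step 1: mixed norms of order $d$.* Put $\theta_\emptyset=(1+a_d)^{1/2}$, and $\theta_\pi=1$ for $\pi\neq\emptyset$. On a $d$-frame, every $\pi$-vector satisfies

$$\int\|\Delta_{\mathbf i}x(\mathbf i_\pi)\|^2d\mathbf i\le C\theta_\pi^2|x|^2 .$$

For $\pi=\emptyset$ this follows from the definition of $a_d$. Otherwise, fix $\mathbf i_\pi$. By (6.1), $\Delta^w_{\mathbf i}$ is a signed sum of the operators $\Delta^{w\cup t}_{\mathbf i_{[1:d]\setminus\pi}}$ with $t\subseteq\mathbf i_\pi$. Hence the integral is at most $4^{|\pi|}a_{d-|\pi|}|x|^2$.

Now write $\Delta_{\mathbf i}=\Delta_{\mathbf i}^2+(\Delta_{\mathbf i}-\Delta_{\mathbf i}^2)$. Apply the Cauchy–Schwarz inequality to the first term, and Lemmas 1 and 2 to the second. This gives

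$$
\Big|\int\langle\Delta_{\mathbf i}x(\mathbf i_\pi),y(\mathbf i_\rho)\rangle\,d\mathbf i\Big|\le C\theta_\pi\theta_\rho\,|x|\,|y|. \tag{6.4}
$$

In particular $h_d\le C(1+a_d)$, so it remains to bound $a_d$.

*Step 2: cross terms.* Let $\|g\|=1$. On an $(r+1)$-frame whose last index is called $j$, put

$$\Xi_r=\iint\langle\Delta_{\mathbf i}g,\Delta_{\mathbf ij}g\rangle\,d\mathbf i\,dj.$$

By (6.3),

$$
\Xi_r=-\sum_{\tau\subsetneq[1:r]}\int\langle\Delta_{\mathbf i}g,y_\tau(\mathbf i_\tau)\rangle\,d\mathbf i,
\qquad y_\tau(\mathbf i_\tau)=\int\Delta_{\mathbf i_\tau j}\,g\,dj .
$$

If $|\tau|\le d-2$, duality gives $|y_\tau|\le h_{|\tau|+1}\le C$. If $|\tau|=d-1$, then $\tau\ne\emptyset$, and (6.4) gives $|y_\tau|\le C\theta_\emptyset$.

For $r=d-1$, each term is therefore at most $Ch_{d-1}$ in modulus. For $r=d$, (6.4) bounds each term by $C\theta_\emptyset\theta_\tau|y_\tau|\le C\theta_\emptyset^2$. Thus, on all frames,

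$$
|\Xi_{d-1}|\le C,\qquad|\Xi_d|\le C(1+a_d). \tag{6.5}
$$

The next step relies on the second bound being linear in $a_d$ and free of $a_{d+1}$.

*Step 3: revealing inputs.* We may assume $a_d\ge1$. Choose a frame $(w,I_1,\dots,I_{d-1},J)$ and a unit vector $g$ for which the integral defining $a_d$ is at least $a_d/2$. For $z\subseteq J$, with $\mathbf i$ ranging over $I_1\times\dots\times I_{d-1}$, set

$$
\Phi(z)=\int\|\Delta^{w\cup z}_{\mathbf i}g\|^2d\mathbf i,\qquad
\Psi(z)=\frac1b\sum_{j\in J\setminus z}\int\|\Delta^{w\cup z}_{\mathbf ij}g\|^2d\mathbf i .
$$

Then $0\le\Phi\le a_{d-1}$, $0\le\Psi\le a_d$ and $\Psi(\emptyset)\ge a_d/2$.

Starting from $z_0=\emptyset$, let each element of $J$ enter $z_t$ at an independent exponential time of rate $1/b$. This finite Markov chain has generator

$$\mathcal LF(z)=\frac1b\sum_{l\in J\setminus z}\big(F(z\cup l)-F(z)\big).$$

By (6.1), $\Delta_s^{w\cup z\cup l}=\Delta_s^{w\cup z}+\Delta_{s\cup l}^{w\cup z}$. Expanding the squares gives

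$$\mathcal L\Phi=\Psi+2\Xi_{d-1}\ge\Psi-C_1 .$$

In the same way, after dropping the nonnegative terms $\|\Delta_{\mathbf ijl}^{w\cup z}g\|^2$,

$$
\mathcal L\Psi(z)\ge-\frac{\Psi(z)}b+\frac2{b^2}\sum_{\substack{j,l\in J\setminus z\\ j\ne l}}\int\langle\Delta^{w\cup z}_{\mathbf ij}g,\Delta^{w\cup z}_{\mathbf ijl}g\rangle\,d\mathbf i .
$$

Split $J\setminus z$ uniformly at random into $J_1$ and $J_2$. An ordered pair $(j,l)$ falls in $J_1\times J_2$ with probability $1/4$. So the last term is $8$ times the mean of $\Xi_d$ over the frames $(w\cup z,I_1,\dots,I_{d-1},J_1,J_2)$. By (6.5), $\mathcal L\Psi\ge-C_2a_d$.

Since $\frac d{dt}\mathbb EF(z_t)=\mathbb E\mathcal LF(z_t)$, we obtain $\mathbb E\Psi(z_t)\ge a_d/4$ for $t\le t_0=1/(4C_2)$. Consequently

$$
a_{d-1}\ge\mathbb E\Phi(z_{t_0})\ge t_0\,(a_d/4-C_1),
$$

that is, $a_d\le4C_1+16C_2a_{d-1}$. $\square$

To finish the proof of Theorem 1, assign the elements of $-w$ independently and uniformly to classes $I_1,\dots,I_r$. A given set of size $r$ meets every class with probability $r!/r^r$. Hence

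$$\sum_{|u|=r}\|\Delta_ug\|^2\le\frac{r^r}{r!}\,a_r\,b^r\|g\|^2 .$$

Summing over $1\le r\le d$ and adding $\|E_wg\|^2$ gives the first assertion.

If $f_u\in H^0_{u|w}$, then $\Delta_uf_u=f_u$. For a $d$-family we deduce

$$
\|f\|^2=\sum_u\langle f_u,\Delta_uf\rangle\le\Big(C_db^d\sum_u\|f_u\|^2\Big)^{1/2}\|f\|,
$$

which is the second assertion. $\square$

### 6.3 Proof of Theorem 2

We prove (iii) first, and then deduce (i) and (ii).

**Lemma 4.** *For every law,*

$$\Big(\frac{\alpha_d^4}{200\,d^3\Lambda_d^2}\Big)^{2^d}\le\lambda_d^*\le\alpha_d .$$

*Proof. Upper bound.* Assume $\lambda_d^*>0$. Applying (2.3) to a family with a single nonzero term gives $(\mathbf H_a^1)$ with $\alpha=\lambda_d^*$.

Let $v,z,G$ be as in $(\mathbf H_a^2)$, and put $w=-(z\cup v)$. By (2.2), $G$ is the sum of a $d$-family $(g_u)$ given $w$, supported on the subsets of the sets $v\cup j$, $j\in z$. Then $T_{v\cup j}G=T_{v\cup j}g_{v\cup j}$. By (2.3),

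$$\sum_{j\in z}\|T_{v\cup j}G\|^2\le\sum_{j\in z}\|g_{v\cup j}\|^2\le\|T_vG\|^2/\lambda_d^*.$$

*Lower bound.* Assume $\alpha=\alpha_d>0$, and write $\Lambda=\Lambda_d$. Fix a $d$-family given $w$. For $v\subseteq-w$, put

$$W(v)=\sum_{u\supseteq v}\|f_u\|^2,\qquad W_+(v)=\sum_{u\supsetneq v}\|f_u\|^2 .$$

We first show that, for $|v|<d$ and $0<\epsilon\le1$,

$$
\sum_{j\notin w\cup v}\|T_{v\cup j}f\|^2\le\frac4\alpha\Big(\frac{\|T_vf\|^2}\epsilon+d^3\Lambda\,\epsilon\,W_+(v)\Big). \tag{6.6}
$$

Let $z\subseteq-(w\cup v)$ be nonempty. Split $\sum_{u\supseteq v}f_u=G+R$, where $R$ collects the terms with $|u\cap z|\ge2$. Let $\varrho(z)$ be the sum of the squared norms of these terms.

The function $G$ is additive in $z$, and $\|R\|^2\le\Lambda\varrho(z)$. Only the terms with $u\ni j$ contribute to $T_{v\cup j}R$, so $\sum_{j\in z}\|T_{v\cup j}R\|^2\le d\Lambda\varrho(z)$. Using $(\mathbf H_a^2)$ and $T_vG=T_vf-T_vR$, we get

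$$
\sum_{j\in z}\|T_{v\cup j}f\|^2\le\frac2\alpha\|T_vG\|^2+2d\Lambda\varrho(z)\le\frac4\alpha\big(\|T_vf\|^2+2d\Lambda\varrho(z)\big).
$$

The outer inequality is trivial for empty $z$. Now include each index in $z$ independently with probability $\epsilon$. Then $\mathbb E\varrho(z)\le d^2\epsilon^2W_+(v)/2$, and taking expectations proves (6.6).

We next show $W(v)\le\mu_{|v|}\|T_vf\|^2$ by downward induction on $|v|$, with constants $\mu_k\ge1$. For $|v|=d$ we have $T_vf=T_vf_v$, so $(\mathbf H_a^1)$ allows $\mu_d=1/\alpha$. For $|v|=k<d$,

$$W_+(v)\le\sum_{j\notin w\cup v}W(v\cup j)\le\mu_{k+1}\sum_{j\notin w\cup v}\|T_{v\cup j}f\|^2 .$$

Apply (6.6) with $\epsilon=\alpha/(8d^3\Lambda\mu_{k+1})$, and absorb $W_+(v)/2$ into the left side:

$$W_+(v)\le64\,d^3\Lambda\,\alpha^{-2}\mu_{k+1}^2\|T_vf\|^2 .$$

Finally, $(\mathbf H_a^1)$ gives

$$\|f_v\|^2\le\alpha^{-1}\|T_vf_v\|^2\le2\alpha^{-1}\big(\|T_vf\|^2+\Lambda W_+(v)\big).$$

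We may therefore take $\mu_k=\Theta\mu_{k+1}^2$ with $\Theta=200d^3\Lambda^2\alpha^{-3}$. All the $\mu_k$ are then at most $(\Theta/\alpha)^{2^d}$. $\square$

Lemma 4 and Theorem 1 prove (iii). Parts (i) and (ii) follow from (iii) and the next lemma.

**Lemma 5.** *Under $(\mathbf H_\delta)$, $\alpha_d\ge(\delta/4)^d\lambda_1$. Under $(\mathbf H_{g,K})$, $\alpha_d\ge\frac14(1+K)^{-2d}$ and $\Lambda_1\le4(1+K)^2$.*

*Proof.* Suppose that groups $z_1,\dots,z_k$ of a partition have erasers of norm at most $K$. Put $D=(I-A_{z_1})\cdots(I-A_{z_k})$. Each factor preserves $H_U$ for every union $U$ of groups, and

$$I-D=\sum_l(I-A_{z_1})\cdots(I-A_{z_{l-1}})A_{z_l}.$$

Therefore

$$
DH_{-z_l}=\{0\}\ \text{ for all } l,\qquad(I-D)H_U\subseteq\sum_lH_{U\setminus z_l}. \tag{6.7}
$$

If the singletons of $v$ are among the $z_l$, then $D=DT_v$, so

$$
\|Dh\|\le(1+K)^k\|T_vh\|. \tag{6.8}
$$

Under $(\mathbf H_\delta)$ we have $P_{\mathbf X}\ge\delta\,\nu_i\otimes P_{\mathbf X_{-i}}$. By Jensen's inequality, integration of $x_i$ against $\nu_i$ is then an eraser of norm at most $K=\delta^{-1/2}$ for the partition into singletons. In this case $(1+K)^2\le4/\delta$.

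*Condition $(\mathbf H_a^1)$.* Under $(\mathbf H_\delta)$, use the partition into singletons. Under $(\mathbf H_{g,K})$, use the singletons of $v$, the set $w$ and the remaining indices, which form at most $d+2$ groups. Build $D$ from the singletons of $v$. For $g\in H^0_{v|w}$, (6.7) gives $g-Dg\perp g$. Hence $\|g\|\le\|Dg\|\le(1+K)^d\|T_vg\|$.

*Condition $(\mathbf H_a^2)$ under $(\mathbf H_\delta)$.* Build $D$ from the singletons of $v$, and put $g_j=(I-E_{-z})DG_j\in H^0_{j|-z}$. The projection $T_{v\cup j}$ vanishes on $H_{-z}$, on $(I-D)G_j$, and on $G_l$ for $l\ne j$. Thus $T_{v\cup j}G=T_{v\cup j}g_j$, and

$$
\lambda_1\sum_{j\in z}\|T_{v\cup j}G\|^2\le\lambda_1\sum_{j\in z}\|g_j\|^2\le\|DG\|^2\le(4/\delta)^d\|T_vG\|^2 .
$$

*Condition $(\mathbf H_a^2)$ under $(\mathbf H_{g,K})$.* We use random signs, as in Bradley (1992). Let $T$ be the orthogonal projection onto $(H_{-z}+\sum_{i\in v}H_{-i})^\perp$. Split $z$ into $z'$ and $z''$, and write $G=G'+G''$ accordingly. The singletons of $v$, the sets $z',z''$ and the remaining indices form at most $d+2$ groups. Build $D$ from $z'$ and the singletons of $v$, an empty group having the eraser $I$.

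Since $G''\in H_{-z'}$ and $G'\in H_{-z''}$, (6.7) gives $DG''=0$ and $T(I-D)G'=0$. By (6.8),

$$\|TG'\|=\|TDG\|\le(1+K)^{|v|+1}\|T_vG\| .$$

The same bound holds for $G''$. So, for all signs $s_j$,

$$
\Big\|\sum_{j\in z}s_jTG_j\Big\|\le2(1+K)^{|v|+1}\|T_vG\|. \tag{6.9}
$$

Averaging the square over independent uniform signs gives $\sum_j\|TG_j\|^2\le4(1+K)^{2d}\|T_vG\|^2$. As $\|T_{v\cup j}G\|=\|T_{v\cup j}G_j\|\le\|TG_j\|$, condition $(\mathbf H_a^2)$ follows.

*Bound on $\Lambda_1$.* Let $g_j\in H^0_{j|w}$. Apply (6.9) with $v=\emptyset$, $z=-w$ and $G_j=s_jg_j$. Since $Tg_j=g_j$,

$$\Big\|\sum_jg_j\Big\|\le2(1+K)\Big\|\sum_js_jg_j\Big\|.$$

Average the square over the signs. As $H_w$ is orthogonal to every $g_j$, this gives $\Lambda_1\le4(1+K)^2$. $\square$

### 6.4 Proof of Corollary 1

**(a)** We may assume that $\mathbf X$ is Gaussian with standard marginals. Linear functions give $\kappa_1\ge q$. By Theorem 2 (ii), it suffices to build erasers of norm at most $q^m$ for a partition into $m$ groups.

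Let $V_U$ be the linear span of $(X_i)_{i\in U}$, and $V=V_{[1:p]}$. For a union $w$ of groups,

$$V=V_w\oplus\bigoplus_{k}(V_{w\cup k}\ominus V_w),$$

where $k$ runs over the groups outside $w$. Let $P^w$ and $P_k^w$ be the associated projections. The first summand is orthogonal to the others.

The conditional covariance given $\mathbf X_w$, and its diagonal blocks, have their spectra between the extreme eigenvalues of the correlation matrix. Hence, for $h_k\in V_{w\cup k}\ominus V_w$,

$$
q^{-1}\sum_k\|h_k\|^2\le\Big\|\sum_kh_k\Big\|^2\le q\sum_k\|h_k\|^2. \tag{6.10}
$$

These inequalities persist after tensoring with a Hilbert space.

Fix a group $z$. For $w$ disjoint from $z$, define operators on $V^{\otimes n}$ by $B_0^w=1$ and

$$
B_n^w=P^w\otimes B^w_{n-1}+\sum_{k\not\subseteq w,\ k\neq z}P_k^w\otimes B_{n-1}^{w\cup k}.
$$

Three properties follow by induction on $n$.

1. $\|B_n^w\|\le q^j$, where $j$ is the number of groups outside $w$. Indeed, on $V_w\otimes V^{\otimes(n-1)}$ the operator acts through $B_{n-1}^w$. It also preserves the orthogonal complement of this space, where (6.10) bounds its squared norm by $q\cdot q^{2(j-1)}\cdot q$.
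2. $B_n^w$ is the identity on $V_{-z}^{\otimes n}$.
3. $B_n^wV_U^{\otimes n}\subseteq V_{U\setminus z}^{\otimes n}$ for every union of groups $U\supseteq w$.

The last two hold because $P_k^w$ vanishes on $V_U$ when $w\subseteq U$ and $k\not\subseteq U$.

The Wiener–Itô isomorphism identifies $H_U$ with the orthogonal sum of the symmetric tensor powers of $V_U$, simultaneously for all $U$ (Janson (1997), Chapter 4). On the $n$-th power, apply $B_n^\emptyset$ and then symmetrize. The resulting operator is an eraser of $z$ of norm at most $q^m$.

**(b)** Integration of $\mathbf x_z$ against $P_{\mathbf X_z}$ is an eraser of norm at most $M^{-1/2}$. Theorem 2 (ii) applies.

**(c)** Let $g_i\in H^0_{i|w}$. The density bounds give

$$V(g_i\mid\mathbf X_{-i})\ge\delta\,V_{\nu_i}\big(g_i(\cdot,\mathbf X_w)\big)\ge\delta^2\,V(g_i\mid\mathbf X_w).$$

If $I\subseteq-w$ contains no edge, the $X_i$, $i\in I$, are independent given $\mathbf X_{-I}$. Conditioning on $\mathbf X_{-I}$ yields $\|\sum_jg_j\|^2\ge\delta^2\sum_{i\in I}\|g_i\|^2$. Averaging over the classes of a proper coloring with $D+1$ colors gives $\lambda_1\ge\delta^2/(D+1)$. Theorem 2 (i) concludes.

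**(d)** The single-site conditional densities lie in $[\delta^4,\delta^{-4}]$. Given $\mathbf X_w$, the other inputs form independent Markov segments. In each segment, the transition laws from any two states have a ratio of at least $\delta^4$. The joint law of two consecutive inputs thus dominates $\delta^4$ times the product of its marginals, so their maximal correlation is at most $1-\delta^4$.

By the Markov property, the conditional maximal correlation of $X_i$ and $X_j$ is at most $(1-\delta^4)^{|i-j|}$. Summing the geometric series gives $\Lambda_1\le2\delta^{-4}$, and (c) applies. $\square$

### 6.5 Proof of Theorem 3

The prediction bound adapts the greedy argument of DeVore and Temlyakov (1996); see also Bühlmann (2006). Let $\zeta$ be the maximum, over $l$ and $l'$, of

$$
\|\hat\phi_l-\phi_l\|,\qquad
|\langle\hat\phi_l,\hat\phi_{l'}\rangle_n-\langle\hat\phi_l,\hat\phi_{l'}\rangle|,\qquad
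|\langle Y,\hat\phi_l\rangle_n-\langle f,\hat\phi_l\rangle| .
$$

Given the dictionary, symmetrization and the maximal inequality for Rademacher sums bound the means of the last two maxima by a constant times $\sqrt{\log(2N)/n}$. Thus $\zeta=\mathcal O_P(\eta_n)$.

Put $B_k=B+\gamma\sum_{j\le k}|c_j|$ and $\bar B=B_{k_n}$. Step $k$ reduces $\|Y-G_{k-1}\|_n^2$ by at least $\gamma c_k^2$. By the Cauchy–Schwarz inequality, $\bar B=\mathcal O_P(\sqrt{k_n})$.

Let $R_k=\sum_l\beta_l\hat\phi_l-G_k$, $e_k=\|R_k\|^2$ and $\omega=(1+\bar B)\zeta$. For all $l$ and $k\le k_n$,

$$|\langle Y-G_k,\hat\phi_l\rangle_n-\langle R_k,\hat\phi_l\rangle|\le\omega .$$

The coefficients of $R_{k-1}$ have $\ell^1$ norm at most $B_{k-1}$. It follows that

$$
e_{k-1}\le B_{k-1}(|c_k|+\omega),\qquad e_k\le e_{k-1}-\gamma c_k^2+2\gamma|c_k|\omega. \tag{6.11}
$$

Suppose first that $e_{k-1}\le8\bar B\omega$ for some $k\le k_n$. Each later step adds at most $\omega^2$, so $e_{k_n}\le8\bar B\omega+k_n\omega^2$.

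Otherwise, (6.11) gives $|c_k|\ge7e_{k-1}/(8B_{k-1})\ge7\omega$ at every step. With $x_k=\gamma|c_k|/B_{k-1}$,

$$
e_k\le e_{k-1}-\tfrac57\gamma c_k^2\le e_{k-1}\exp(-x_k/2),\qquad B_k\le B_{k-1}\exp(x_k).
$$

Hence $e_k^2B_k\le e_0^2B\le B^5$. Substituting this into the lower bound on $|c_k|$ gives $e_k\le e_{k-1}-\gamma e_{k-1}^6/(2B^{10})$. So $(B^2/e_k)^5$ increases by at least $\gamma$ at each step, and $e_{k_n}\le B^2(\gamma k_n)^{-1/5}$.

In both cases $e_{k_n}=\mathcal O_P(\eta_n^{1/6})$. Let $\tilde f$ be obtained from $G_{k_n}$ by replacing each $\hat\phi_l$ by $\phi_l$. Then

$$
\|\tilde f-f\|\le\sqrt{e_{k_n}}+\bar B\zeta=\mathcal O_P(\eta_n^{1/12}),\qquad\sum_u\|\hat f_u-\tilde f_u\|\le\bar B\zeta .
$$

The first inequality in (4.1) now bounds the error on the components. The second gives

$$
\sum_u|\langle\hat f_u,Y\rangle_n-\langle f_u,f\rangle|\le\bar B\zeta\,(1+\|f\|)+\sqrt{\kappa_d}\,\|\tilde f-f\|\,\|f\|,
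$$

as well as $\sum_u|\langle f_u,f\rangle|\le\sqrt{\kappa_d}\|f\|^2$. Since $\|Y\|_n^2=V(Y)+\mathcal O_P(n^{-1/2})$, the bound on the indices follows. $\square$
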